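# The pass complexity of the minimum-entropy set cover problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times the sets of a minimum-entropy set cover instance must be read in order to find a good cover.

Halperin and Karp showed that the greedy algorithm comes within three bits of the minimum entropy. It scans the whole collection once for each set that it selects. We study algorithms that read the $t$ sets $p$ times, in a worst-case order, with memory polynomial in $\log t$ and in the number $N$ of elements.

Let $\log^{(i)}$ denote the $i$-fold iterated logarithm. We show that, for large $N$ and every $p$ with $\log^{(p+1)}N\ge 10$, each such algorithm has additive error at least $\log^{(p+1)}N-10$. The bound is unconditional, and it holds even for randomized algorithms that only estimate the minimum entropy. In the same range, a deterministic algorithm with $O(N\log(Nt))$ bits of memory finds a cover with error at most $\log^{(p+1)}N+2$.

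It follows that, in this model and for large $N$, the number of passes needed for the three-bit guarantee lies between $\log^*N-4$ and $\log^*N$.

## 1. Introduction

Entropy is a natural measure of the quality of a set cover when the cover is meant to explain data. Suppose that each of $N$ objects has been observed incompletely, so that it is compatible with several of $t$ possible types. Halperin and Karp [9] showed that, in a natural noise model, the most likely assignment of types is the one whose type frequencies have the least entropy. They called the resulting optimization problem MIN-ENT, and proved that the greedy algorithm solves it with an additive error of at most 3 bits. Cardinal, Fiorini and Joret [2] improved the constant to $\log e$, and showed that any smaller constant is NP-hard to achieve.

The error of the greedy algorithm is therefore settled. In this paper we ask how far its access to the input can be reduced. There may be many more types than objects, as in the haplotype applications of [9], and each greedy step goes through all the types. If the collection is too large to store, the natural cost is the number of passes over it. The greedy algorithm may use $N$ passes. One can instead accept every set whose contribution reaches a threshold, and halve the threshold after each pass, as in the work of Cormode, Karloff and Wirth [7]. By the analysis of approximate greedy steps in [9], this gives a constant error in $O(\log N)$ passes. We know of no better earlier bound for MIN-ENT, and of no earlier lower bound on its tradeoff between passes and error.

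For minimum-cardinality set cover this question has a long history, starting with Saha and Getoor [11]. Emek and Rosén [8] settled the case of one pass and nearly linear memory. Chakrabarti and Wirth [5] showed that with such memory the best ratio in $p$ passes is $N^{1/(p+1)}$, up to factors polynomial in $p$. In particular, a logarithmic ratio requires $\Omega(\log N/\log\log N)$ passes. Assadi and Sundaresan [1] recently obtained nearly tight bounds for larger memory. These lower bounds do not carry over to entropy, because a small fraction of the elements can force a cover to use many sets while hardly affecting its entropy.

We show that for entropy the tradeoff has a different form: each pass replaces the error by its logarithm, and no more is possible. With memory polynomial in $N$ and $\log t$, and sets in worst-case order, the least error in $p$ passes is between $\log^{(p+1)}N-10$ and $\log^{(p+1)}N+2$. This holds for large $N$, as long as the first quantity is non-negative. The constants do not depend on $p$, so the number of passes needed for the guarantee of [9] is determined to within four. After $\log^*N+O(1/\varepsilon)$ passes our algorithm has error at most $\log e+\varepsilon$.

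The lower bound uses the tree pointer jumping problem [4]. Its use for set cover is due to Chakrabarti and Wirth, and we follow them in encoding a pointer by later sets that avoid the region pointed to. The new ingredient is a set system with many nested scales of set sizes, in which missing the planted sets is costly for a typical element. Our algorithm keeps a growing value for each element, as does that of Emek and Rosén. It accepts a set when a gain pays for a price, in the manner of local search for facility location [6].

## 2. The streaming minimum entropy cover problem

We write $\log$ for the logarithm to base 2, $\log^{(i)}$ for its $i$-fold iterate, and $\log^*x$ for the least $i$ with $\log^{(i)}x\le 1$. A hypothesis on $\log^{(i)}N$ includes the assumption that it is defined. We put $[m]=\{1,\dots,m\}$.

A set system consists of a universe $U$ of size $N$ and a sequence $\mathcal S=(S_1,\dots,S_t)$ of subsets whose union is $U$. Empty and repeated sets are allowed. A *cover* is a map $f:U\to[t]$ with $u\in S_{f(u)}$ for all $u$. Its *classes* are the non-empty sets $f^{-1}(i)$, and its entropy is
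$$ENT(f)=\sum_{C}\frac{|C|}{N}\log\frac{N}{|C|},$$
where $C$ ranges over the classes. The least entropy of a cover is denoted by $OPT$.

A *$p$-pass algorithm with memory $s$* reads $S_1,\dots,S_t$ in this order $p$ times, and retains at most $s$ bits from one set to the next. It may use $N$, $t$, its current position and its random bits free of charge, and its computation is unrestricted. Its output is a function of its final memory and its random bits.

**Definition 1.** Streaming MIN-ENT with error $\gamma$.
*Input:* A set system $(U,\mathcal S)$, read in passes.
*Output:* A cover $f$.
*Goal:* $ENT(f)\le OPT+\gamma$.

Our lower bound holds for the following easier problem.

**Definition 2.** Estimating MIN-ENT with error $\gamma$.
*Input:* A set system $(U,\mathcal S)$, read in passes.
*Output:* A number $V$.
*Goal:* $OPT\le V\le OPT+\gamma$.

A randomized algorithm must meet the goal with probability at least $2/3$ on every input. An algorithm for the first problem solves the second by reporting $ENT(f)$.

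We will use the log-sum inequality in the following form. If $n_i,k_i>0$ and $\sum_i n_i=N$, then
$$\sum_i n_i\log\frac{k_i}{n_i}\le N\log\frac{\sum_i k_i}{N}.\tag{1}$$

## 3. A random set system

In this section we describe the hard instances, beginning with the idea for one pass. The universe is split into $L$ parts of about equal size, and part $j$ is covered by planted sets of size proportional to $2^j$. Small sets come first in the stream. The sets for part $j$ are hidden among those for many other candidate parts. The correct candidate is revealed only afterwards, by the fact that all later sets avoid it.

For a typical $j$, a set from a wrong candidate has only an $O(1/L)$ fraction of its elements in part $j$. Its other elements belong to parts whose planted sets are larger. Having to use such sets costs about $\log L$ bits, and there is room for $L=\Theta(\log N)$ sizes.

For more passes we nest the construction. A whole instance with $w$ different sizes can play the role of one part, provided that the number of parts is exponential in $w$. Each nesting withstands one more pass and costs one more logarithm.

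**Parameters.** Let $N,p,m$ be positive integers with $\log^{(p+1)}N\ge10$. Put $L=\lfloor \frac18\log^{(p)}N\rfloor$, so that
$$\log L\ge\log^{(p+1)}N-4.\tag{2}$$
Starting from $L_p=L$ and $w_p=1$, define
$$w_{i-1}=L_iw_i\quad(1\le i\le p),\qquad L_i=8^{w_i}\quad(1\le i<p).$$
Thus $w_i=L_{i+1}\cdots L_p$. Write $w=w_0$. We have $8w_{p-1}\le\log^{(p)}N$, and $8w_{i-1}=8w_i8^{w_i}\le2^{8w_i}$ for $1\le i<p$. Hence
$$w\le\tfrac18\log N.\tag{3}$$

A *level* is a vector $J=(j_1,\dots,j_p)$ of integers with $0\le j_i<L_i$. Its *rank* is $\rho(J)=\sum_i j_iw_i$. The ranks number the levels from $0$ to $w-1$ in lexicographic order. Let $K_J=2^{w-\rho(J)}$.

**The tree.** A node of depth $i\le p$ is a sequence $(j_1,c_1,\dots,j_i,c_i)$ with $0\le j_h<L_h$ and $c_h\in[m]$. The root is the empty sequence, and the children of $v$ are the nodes $(v,j,c)$. A leaf has depth $p$, and its level is $(j_1,\dots,j_p)$. We make the following independent random choices.

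- For each node $v$ of depth $i-1<p$ and each $0\le j<L_i$, a uniform *pointer* $\pi(v,j)\in[m]$.
- For each node $(v,j,c)$ of depth $i$, a set $A(v,j,c)\subseteq U$ that contains each element independently with probability $1/(L_i-j)$.
- For each leaf $\ell$ of level $J$, a uniform coloring $\chi_\ell:U\to[K_J]$ and a uniform bit $b_\ell$.

The *domain* of the root is $U$. The other domains are defined by
$$R(v,j)=D(v)\setminus\bigcup_{h<j}A(v,h,\pi(v,h)),\qquad D(v,j,c)=R(v,j)\cap A(v,j,c).\tag{4}$$
For a leaf $\ell$ of level $J$ and a color $a\in[K_J]$, let
$$S(\ell,a)=D(\ell)\cap\chi_\ell^{-1}(a).$$

**The stream.** The stream begins with the $N$ singletons. It then has one position for each pair $(\ell,a)$. These positions are sorted by the rank of the level of $\ell$, with ties broken in a fixed way. The position $(\ell,a)$ holds $S(\ell,a)$ if $b_\ell=1$, and the empty set otherwise. By (3), the number of sets is
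$$t=N+m^p\sum_JK_J\le N+2N^{1/8}m^p.\tag{5}$$

**Planted sets.** Call the root *true*, and call $(v,j,\pi(v,j))$ true whenever $v$ is true. Each level $J$ has exactly one true leaf, whose bit we denote by $\beta_J$. The sets $S(\ell,a)$ of true leaves are *planted*, and those of other leaves are *decoys*. The vector $\beta=(\beta_J)$ is uniform in $\{0,1\}^w$, and it is independent of the pointers, the sets $A$ and the colorings.

Fix the pointers, and let $v$ have depth $i-1$. Since $A(v,L_i-1,c)=U$, the domains $D(v,j,\pi(v,j))$ partition $D(v)$, and $R(v,j)$ is the union of those with index at least $j$. An element of $D(v)$ lies in the domain of any given child $(v,j,c)$ with probability
$$\frac1{L_i-j}\prod_{h<j}\Bigl(1-\frac1{L_i-h}\Bigr)=\frac1{L_i}.\tag{6}$$
It follows that the planted sets partition $U$. Let $J(u)$ be the level of the true leaf whose domain contains $u$. Given the pointers, the levels $J(u)$ are independent and uniform, and they depend only on the sets $A$ at true nodes.

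## 4. The pass complexity of MIN-ENT

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, and let $p,s$ be positive integers with $\log^{(p+1)}N\ge10$ and $s\le2^{\sqrt N}$. Then no randomized $p$-pass algorithm with memory $s$ estimates MIN-ENT with error*
$$\log^{(p+1)}N-10$$
*on all set systems with $N$ elements and at most $(sN)^{p+1}$ sets.*

When $p$ is fixed and $s$ is polynomial in $N$, the instances have polynomial size.

We use the system of Section 3 with $m=sN$. By (5) it has at most $(sN)^{p+1}$ sets for large $N$. Note that $p\le\log^*N$. All $o(1)$ terms below tend to zero as $N$ grows, uniformly in $p$ and $s$.

The proof has two parts. We first show that $OPT$ is much smaller when all the planted sets are present than when all are absent. We then show that $p$ passes cannot distinguish the two cases.

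For the first part we give the elements weights under which every decoy is light. This is a form of the dual certificate used in [3]. Define
$$\lambda_J=\min_{1\le i\le p}\frac{L_i-j_i}{2^{w_i}},\qquad y(u)=\frac{wK_{J(u)}\lambda_{J(u)}}{N}.$$
A planted set of level $J$ has expected size $N/(wK_J)$, and so its expected weight is $\lambda_J$.

**Lemma 1.** *With probability $1-o(1)$, every decoy $S$ satisfies $\sum_{u\in S}y(u)\le2$.*

**Proof.** Fix the pointers. Let $S=S(\ell,a)$ be a decoy, where $\ell$ has level $J$. Let $v$ be the deepest true ancestor of $\ell$, let $i-1$ be its depth, and let $v'=(v,j_i,c)$ be the next node on the path to $\ell$.

By (4) we can write $S=R(v,j_i)\cap Q$, where $Q$ is determined by $A(v')$, the sets $A$ at descendants of $v'$, and $\chi_\ell$. None of these nodes is true, so $Q$ is independent of the levels $J(u)$. Applying (6) at the depths below $v'$ gives
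$$\Pr[u\in Q]=\frac1{(L_i-j_i)\,w_i\,K_J}.$$

Let $\mathcal J$ be the set of levels $J'$ that agree with $J$ in the first $i-1$ coordinates and have $j'_i\ge j_i$. Then $u\in R(v,j_i)$ exactly when $J(u)\in\mathcal J$. Each level has probability $1/w$, and therefore
$$\mathbb E\sum_{u\in S}y(u)=\sum_{J'\in\mathcal J}\frac{\lambda_{J'}}{(L_i-j_i)\,w_i}\,2^{\rho(J)-\rho(J')}.$$
For $J'\in\mathcal J$ we have $\lambda_{J'}\le(L_i-j_i)2^{-w_i}$. The ranks of these levels are distinct integers, each at least $\sum_{h\le i}j_hw_h\ge\rho(J)-w_i+1$. Thus $\sum_{J'\in\mathcal J}2^{\rho(J)-\rho(J')}\le2^{w_i}$, and the expectation is at most 1.

The contributions of different elements are independent. Since $\lambda_{J'}\le L\le w$ for every level $J'$, each contribution is at most $w^22^w/N$, which by (3) is at most $N^{-3/4}$ for large $N$. By the Chernoff bound, the sum exceeds 2 with probability at most $\exp(-N^{3/4}/3)$. Finally,
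$$\log t\le(p+1)(\sqrt N+\log N)=o(N^{3/4}),$$
so a union bound over the decoys completes the proof. □

**Lemma 2.** *For a uniform level $J$, we have $\mathbb E\log\lambda_J\ge\log L-3\log e$.*

**Proof.** Write $\log_+x=\max(0,\log x)$. By the definition of $\lambda_J$,
$$\log\frac L{\lambda_J}\le\sum_{i=1}^p\log_+\frac{L2^{w_i}}{L_i-j_i}.$$
The number $L_i-j_i$ is uniform in $[L_i]$. For every $B>0$,
$$\sum_{x\ge1}\log_+(B/x)\le\int_0^B\log(B/x)\,dx=B\log e.$$
Hence term $i$ has expectation at most $(L2^{w_i}/L_i)\log e$.

For $i=p$ this equals $2\log e$. For $i<p$ we have $L\le w_i\le 2^{w_i}$ and $L_i=8^{w_i}$, so it is at most $2^{-w_i}\log e$. The $w_i$ are distinct positive integers, so the terms with $i<p$ sum to at most $\log e$. □

Let $H=\frac1w\sum_J\log(wK_J)$. This number depends only on $N$ and $p$. We write $\mathbf 1$ and $\mathbf 0$ for the constant vectors in $\{0,1\}^w$.

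**Lemma 3.** *Conditioned on $\beta=\mathbf1$, we have $OPT\le H+\frac12$ with probability $1-o(1)$. Conditioned on $\beta=\mathbf0$, we have $OPT>H+\log L-\frac{11}2$ with probability $1-o(1)$.*

**Proof.** Neither conditioning changes the joint distribution of the pointers, the sets $A$ and the colorings. The quantities $\log(wK_J)$ and $\log\lambda_J$ have absolute value at most $\log N$. By Chebyshev's inequality and Lemma 2, with probability $1-o(1)$,
$$\frac1N\sum_u\log(wK_{J(u)})=H\pm o(1),\qquad\frac1N\sum_u\log\lambda_{J(u)}\ge\log L-3\log e-o(1).\tag{7}$$

If $\beta=\mathbf1$, the planted sets are present and define a cover. Associate the number $1/(wK_J)$ with each planted set of level $J$. These numbers sum to 1. By (1), the entropy of the cover is at most the first average in (7).

If $\beta=\mathbf0$, every non-empty set in the stream is a singleton or a decoy. Assume that (7) and the conclusion of Lemma 1 hold. Then every class $C$ of every cover $f$ has weight at most 2. By concavity of the logarithm,
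$$\sum_{u\in C}\log y(u)\le|C|\log\frac2{|C|}.$$
Summing over the classes gives
$$ENT(f)\ge\frac1N\sum_u\log(Ny(u))-1\ge H+\log L-3\log e-1-o(1).$$
Since $3\log e+1<5.33$, the lemma follows. □

The second part of the proof uses the following communication game. There are $p+1$ players, who hold independent, uniformly random tables. For $i\le p$, player $i$ holds $T_i:[m]^{i-1}\to[m]$. Player $p+1$ holds $T_{p+1}:[m]^p\to\{0,1\}$. The tables determine a path
$$c_i=T_i(c_1,\dots,c_{i-1}),\qquad 1\le i\le p+1.$$
In each of $p$ rounds the players broadcast $s$ bits each, in the order $p+1,p,\dots,1$. Each message is a function of the speaker's table and the earlier messages.

The hardness of this game is known [4], and the argument goes back to Nisan and Wigderson [10]. We need a version in which the advantage is very small and the path is revealed at the end, so we include a proof. *Distance* means total variation distance.

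**Lemma 4.** *Let $Z$ consist of all the messages together with $c_1,\dots,c_p$, and let $\xi$ be an independent uniform bit. The distance between $(Z,c_{p+1})$ and $(Z,\xi)$ is at most $2p^2\sqrt{s/m}$.*

**Proof.** Let $B=p(p+1)s$ be the total length of the messages. Let $Z_i$ consist of the first $i$ rounds together with $c_1,\dots,c_i$. Let $\delta_i$ be the expected distance from uniform of the distribution of $c_{i+1}$ given $Z_i$. Then $\delta_0=0$, and we must bound $\delta_p$. It suffices to show that $\delta_{i+1}\le\delta_i+\sqrt{B/m}$ for $0\le i<p$.

Fixing an initial segment of the messages and an initial segment of the path imposes a separate condition on each table. The tables therefore remain independent under any such conditioning.

Let $W$ consist of $Z_i$ and the messages of players $p+1,\dots,i+2$ in round $i+1$. Passing from $Z_i$ to $W$ adds no condition on $T_{i+1}$, so it does not change the distribution of $c_{i+1}$. Passing from $W$ to $Z_{i+1}$ adds no condition on $T_{i+2}$, so it does not change the distribution of that table.

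For $c\in[m]$, let $\varepsilon_W(c)\in[0,1]$ be the distance from uniform of $T_{i+2}(c_1,\dots,c_i,c)$ given $W$. The two observations above give
$$\delta_{i+1}=\mathbb E\,\varepsilon_W(c_{i+1})\le\delta_i+\mathbb E\,\frac1m\sum_c\varepsilon_W(c).$$
The entries of $T_{i+2}$ are independent before conditioning. Pinsker's inequality and the subadditivity of entropy thus imply
$$\mathbb E\sum_c\varepsilon_W(c)^2\le I(T_{i+2};W).$$
Given the messages in $W$, the values $c_1,\dots,c_i$ are independent of $T_{i+2}$, since they are functions of $T_1,\dots,T_i$. Hence this mutual information is at most $B$. The Cauchy–Schwarz inequality now gives $\delta_{i+1}\le\delta_i+\sqrt{B/m}$. □

Different portions of our stream share pointers, and so they are dependent. However, once we concentrate on a single level and fix all the other choices, what remains is exactly this game.

**Lemma 5.** *Let $V$ be the output of a randomized $p$-pass algorithm with memory $s$. For every real $\theta$,*
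$$\bigl|\Pr[V\le\theta\mid\beta=\mathbf1]-\Pr[V\le\theta\mid\beta=\mathbf0]\bigr|=o(1).$$

**Proof.** By averaging over the random bits, we may assume that the algorithm is deterministic. Choose a level $J$ and define tables by
$$T_i(c_1,\dots,c_{i-1})=\pi\bigl((j_1,c_1,\dots,j_{i-1},c_{i-1}),\,j_i\bigr)\quad(i\le p),$$
$$T_{p+1}(c_1,\dots,c_p)=b_{(j_1,c_1,\dots,j_p,c_p)}.$$
Fix all the other random choices of Section 3. The tables remain independent and uniform. Their path leads to the true leaf of level $J$, and $c_{p+1}=\beta_J$.

By (4), the sets of a level $J'$ can depend on $T_i$, for $i\le p$, only if
$$j'_h=j_h\ \text{ for all }h<i,\qquad j'_i>j_i.\tag{8}$$
The positions of level $J'$ can depend on $T_{p+1}$ only if $J'=J$.

Give player $p+1$ the singletons and all levels of rank at most $\rho(J)$. For $i\le p$, give player $i$ the levels satisfying (8). Because the levels are in lexicographic order, these portions are consecutive, possibly empty, segments of the stream, and they occur in the order $p+1,p,\dots,1$. Each player can construct its segment from its own table. The players can therefore simulate one pass per round by broadcasting the memory of the algorithm, and $V$ is a function of their messages.

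Next, every bit $\beta_{J'}$ with $J'\ne J$ is determined by $c_1,\dots,c_p$ and the fixed choices. To see this, let $i$ be the first coordinate in which $J'$ differs from $J$. The path to the true leaf of $J'$ starts with $(j_1,c_1,\dots,j_{i-1},c_{i-1})$. All its later pointers have been fixed, and so have the bits of all leaves of level $J'$.

Put $\delta=2p^2/\sqrt N$. Apply Lemma 4 and average over the fixed choices. We find that replacing $\beta_J$ by an independent uniform bit moves the joint distribution of $(V,\beta)$ by distance at most $\delta$.

This holds for every $J$, and it remains true if some of the other coordinates of $\beta$ are discarded. Replacing the coordinates one at a time, we see that $(V,\beta)$ is within distance $w\delta$ of $(V,\xi)$, where $\xi\in\{0,1\}^w$ is uniform and independent of $V$. Since $\beta$ is uniform, every $x\in\{0,1\}^w$ satisfies
$$\bigl|\Pr[V\le\theta\mid\beta=x]-\Pr[V\le\theta]\bigr|\le2^ww\delta.$$
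By (3), the right-hand side is at most $p^2N^{-3/8}\log N=o(1)$. □

**Proof of Theorem 1.** Suppose that such an algorithm exists. By (2), its error is at most $\log L-6$. Put $\theta=H+\log L-\frac{11}2$. Lemma 3 gives
$$\Pr[V\le\theta\mid\beta=\mathbf1]\ge\tfrac23-o(1),\qquad\Pr[V\le\theta\mid\beta=\mathbf0]\le\tfrac13+o(1).$$
For large $N$ this contradicts Lemma 5. □

### 4.1. A matching algorithm

Theorem 1 is tight up to its additive constant.

**Theorem 2.** *There is a deterministic algorithm for streaming MIN-ENT, with memory $O(N\log(Nt))$, that has the following guarantees for $N\ge4$.*

1. *If $p\ge1$ and $\log^{(p)}N\ge2$, its error after $p$ passes is at most $\log^{(p+1)}N+2$.*
2. *Its error after $\log^*N$ passes is at most $3$.*
3. *For every integer $q\ge0$, its error after $\log^*N+q$ passes is at most $\bigl(1+\frac3{q+1}\bigr)\log e$.*

For each element $u$ the algorithm stores an index $f(u)$, initially undefined, and an integer $r(u)\in[N]$. One may think of $r(u)$ as the class size currently promised to $u$. For a set $S$ and a *price* $k\in[N]$, define
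$$GAIN(S,k)=\sum_{u\in S:\ r(u)<k}\ln\frac{k}{r(u)}.$$
Each pass proceeds as follows.

1. In the first pass, set $r(u)=1$ for all $u$. In later passes, set $r(u)$ to the size of the class of $u$ under $f$.
2. When $S_i$ is read, set $f(u)=i$ for every $u\in S_i$ whose index is undefined.
3. If $GAIN(S_i,k)\ge k$ for some $k\in[N]$, take the largest such $k$. For every $u\in S_i$ with $r(u)<k$, set $f(u)=i$ and $r(u)=k$. Then continue with the next set.

The memory bound is immediate, and each set requires polynomially many arithmetic operations and evaluations of the logarithm. After the first pass, $f$ is a cover.

It is convenient to measure errors with natural logarithms. Let $\Phi=\sum_C|C|\ln|C|$, where $C$ ranges over the classes of an optimal cover. Let $x_0=\Phi/N\le\ln N$. For $p\ge1$, let $x_p=(ENT(f)-OPT)\ln2$, where $f$ is the cover after pass $p$. With these definitions, $\sum_u\ln r(u)=\Phi-Nx_p$ at the start of pass $p+1$.

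**Lemma 6.** *For all $p\ge0$, we have $x_{p+1}\le x_p$ and $x_{p+1}\le1+\ln\max(1,x_p)$.*

**Proof.** Let $gN\ge0$ be the increase of $\sum_u\ln r(u)$ during pass $p+1$.

We first bound $g$ from below. Just after a set $S$ is processed, $GAIN(S,k)<k$ for all $k\in[N]$. This is clear if no update occurs. If an update occurs, the gain becomes zero for prices up to the chosen one, and larger prices had already failed the test. The values $r(u)$ only increase during the pass, so these inequalities still hold at its end.

Apply them to each optimal class $C$, with a set $S\supseteq C$ and $k=|C|$. At the end of the pass,
$$\sum_{u\in C}\ln\frac{|C|}{r(u)}\le GAIN(S,|C|)<|C|.$$
Summing over the classes gives
$$g>x_p-1.\tag{9}$$

Next we compare the promised sizes with the actual ones. Divide the elements into *groups* as follows. At the start of the first pass the groups are the singletons, and at the start of a later pass they are the classes of $f$. The price of such a group is its initial size. Each update in step 3 moves the affected elements into a new group of price $k$. Thus $r(u)$ always equals the price of the group of $u$.

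The initial prices sum to $N$. An update of price $k$ increases $\sum_u\ln r(u)$ by at least $k$. Hence all the prices together sum to at most $(1+g)N$. Let $n_1,n_2,\dots$ be the sizes of the non-empty groups at the end of the pass. By (1),
$$\sum_in_i\ln n_i\ge\sum_u\ln r(u)-N\ln(1+g)=\Phi-N\bigl(x_p-g+\ln(1+g)\bigr).$$
Every group lies within a class of the new cover, and merging groups can only increase the left-hand side. Therefore
$$x_{p+1}\le x_p-\bigl(g-\ln(1+g)\bigr).$$

The function $g-\ln(1+g)$ is non-negative and increasing for $g\ge0$. This gives $x_{p+1}\le x_p$, which proves the lemma when $x_p<1$. When $x_p\ge1$, substituting (9) gives $x_{p+1}\le1+\ln x_p$. □

**Proof of Theorem 2.** Put $\gamma_p=x_p\log e$. Then $\gamma_0\le\log N$, and for $p\geq 1$ the number $\gamma_p$ is the error in bits. Since $\log e-\log\log e<1$, Lemma 6 gives
$$\gamma_p\le1+\log\max(\log e,\gamma_{p-1}).\tag{10}$$

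Let $z=\log^{(p)}N\ge2$, and assume inductively that $\gamma_{p-1}\le z+2$. The maximum in (10) is then at most $2z$, so $\gamma_p\le\log z+2$. This proves the first claim.

Take the largest $p$ with $\log^{(p)}N\ge2$. The first claim gives $\gamma_p<4$, and (10) gives $\gamma_{p+1}\le3$. Since $p+1\le\log^*N$ and the error never increases, the second claim follows.

For the third claim, note that for $0\le z\le3$,
$$\ln(1+z)\le\frac z{\sqrt{1+z}}\le\frac z{1+z/3}.$$
By Lemma 6, if $x_p\le1+3/(q+1)$ then $x_{p+1}\le1+3/(q+2)$. The second claim starts the induction at $q=0$. □

### 4.2. Constant additive error

Say that an algorithm has *small memory* if, for some constant $d$, it uses at most $(N\log(2t))^d$ bits. The algorithm of Theorem 2 has small memory.

**Theorem 3.** *Fix $\gamma\ge0$, and consider a randomized algorithm with small memory that estimates MIN-ENT with error $\gamma$. For all sufficiently large $N$, its worst-case number of passes on systems with $N$ elements is at least*
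$$\log^*N-\log^*(\gamma+10)-1.$$
*In particular, for error $3$ and large $N$, algorithms with small memory need at least $\log^*N-4$ passes, and $\log^*N$ passes suffice.*

**Proof.** Suppose that $p=\log^*N-\log^*(\gamma+10)-2$ passes suffice, where $N$ is large enough that $p\ge1$. Then
$$\log^*\bigl(\log^{(p+1)}N\bigr)=\log^*(\gamma+10)+1,$$
and so $\log^{(p+1)}N>\gamma+10$.

We may take $d$ to be a positive integer. Put $s=N^{2d}$. For large $N$ we have $s\le2^{\sqrt N}$, and every $t\le(sN)^{p+1}$ satisfies $\log(2t)\le N$. On such systems the algorithm uses at most $s$ bits, which contradicts Theorem 1.

The last statement follows from $\log^*13=3$ and Theorem 2. □

## 5. An application

In the haplotype resolution problem of [9], one is given $N$ partial haplotypes, which are strings over $\{0,1,*\}$. The task is to fill in the missing entries so that the completed strings have minimum entropy. Consider the version in which every completion must come from a reference panel of $t$ haplotypes, and each partial haplotype has at least one completion in the panel. The sample is held in memory and the panel is read sequentially.

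Each member of the panel defines the set of partial haplotypes compatible with it. By Theorem 2, $\log^*N$ scans of the panel give a completion within three bits of the optimum.

Conversely, every set system arises in this way with strings of length $N$. Represent element $u$ by the string with 1 in position $u$ and $*$ elsewhere, and represent each set by its indicator vector. If the panel contains repeated strings, merging their classes cannot increase the entropy, so the two optima are equal. Theorems 1 and 3 therefore apply to haplotypes of length $N$.

These bounds can also be read in terms of likelihood. In the model of [9], the joint likelihood of an assignment $f$, maximized over the type frequencies, is proportional to $2^{-N\cdot ENT(f)}$. An error of $\gamma$ bits thus loses a factor of $2^\gamma$ per observation. For algorithms with small memory, large $N$ and $\log^{(p+1)}N\ge10$, the best worst-case factor attainable in $p$ scans is $\Theta(\log^{(p)}N)$, with constants independent of $p$.

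## References

[1] S. Assadi, J. Sundaresan, Settling the pass complexity of streaming set cover, arXiv:2610.01007, 2026.

[2] J. Cardinal, S. Fiorini, G. Joret, Tight results on minimum entropy set cover, Algorithmica 51 (2008) 49–60.

[3] J. Cardinal, S. Fiorini, G. Joret, Minimum entropy combinatorial optimization problems, Theory Comput. Syst. 51 (2012) 4–21.

[4] A. Chakrabarti, G. Cormode, A. McGregor, Robust lower bounds for communication and stream computation, in: Proc. 40th Annu. ACM Symp. on Theory of Computing, 2008.

[5] A. Chakrabarti, A. Wirth, Incidence geometries and the pass complexity of semi-streaming set cover, in: Proc. 27th Annu. ACM–SIAM Symp. on Discrete Algorithms, 2016; arXiv:1507.04645.

[6] M. Charikar, S. Guha, Improved combinatorial algorithms for facility location problems, SIAM J. Comput. 34 (2005) 803–824.

[7] G. Cormode, H. Karloff, A. Wirth, Set cover algorithms for very large datasets, in: Proc. 19th ACM Conf. on Information and Knowledge Management, 2010.

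[8] Y. Emek, A. Rosén, Semi-streaming set cover, in: Proc. 41st Internat. Colloq. on Automata, Languages and Programming, 2014; arXiv:1404.6763.

[9] E. Halperin, R.M. Karp, The minimum-entropy set cover problem, Theoret. Comput. Sci. 348 (2005) 240–250.

[10] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993) 211–219.

[11] B. Saha, L. Getoor, On maximum coverage in the streaming model and application to multi-topic blog-watch, in: Proc. SIAM Internat. Conf. on Data Mining, 2009.
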